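\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\T{{\mbox{\rm\tiny T}}}
\def\tr{\mathop{\rm tr}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\br{\mathbf{r}}
\def\bA{\mathbf{A}}

\begin{document}

\begin{frontmatter}

\title{Optimal sampling strategies for additive models with many
independent auxiliary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimation of a finite population total from $n$ of $N$ units is studied
when both the design and the estimator may be chosen. The superpopulation
model is additive in $d$ independent auxiliary variables and has
homoscedastic normal errors. Its components are either Gaussian random
functions with a common law or jointly confined to a periodic Sobolev ball.
If $n\to\infty$ and $n/N$ stays away from one, the Godambe-Joshi lower
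bound is asymptotically attainable if and only if $d=o\{n\log(N/n)\}$. If
$N/n\to\infty$, the smallest anticipated mean squared error among all
strategies is determined, with its exact constant, by the limit of
$n\log(N/n)/d$. It is attained by the Horvitz-Thompson estimator under an
equal probability design that splits the register into similar groups and
draws one of them. In the critical range of $d$, no estimator improves to
first order on the sample mean under simple random sampling. When $N$ is at
most polynomial in $n$, a polynomial time design reaches the threshold,
although its guarantee falls short of the optimal constant.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Administrative registers and remote sensing supply many auxiliary variables
for every unit of a population, while the study variable is observed only on
a small sample. This information can be used when the sample is selected and
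again when the estimator is computed. The benchmark for its use is the lower
bound of Godambe and Joshi \cite{GJ65}, which is the anticipated variance
that would remain if the regression function were known.

Breidt and Opsomer \cite{BO00} attained the bound with a local polynomial
estimator and one auxiliary variable. Wang and Wang \cite{WW11} turned to
additive models in order to handle massive surveys of high dimension, and
attained the bound with a spline-backfitted estimator. Their theory keeps the
number $d$ of auxiliary variables fixed. Later work lets $d$ grow
\cite{DGH20}, or allows a general learning method that satisfies a
consistency condition \cite{ADHT26}. These results give sufficient conditions
for particular estimators under a given design. They leave two questions
open. How many auxiliary variables can a survey exploit by any means? What
replaces the Godambe-Joshi bound when there are more?

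Both questions involve the design. Balanced sampling \cite{DT04} underlies
the optimal strategies for the linear model \cite{NT08}, and the most balanced
design has recently been sought numerically \cite{HET26}. For experiments with
two arms, Kallus \cite{K18} minimizes a kernel measure of imbalance, and
\cite{TMR20} finds the optimal discrepancy of $n$ Gaussian vectors of
dimension $o(n)$. Closest to our problem is the work of Cytrynbaum
\cite{C26}. Using the Gram-Schmidt walk \cite{HSSZ24}, he balances additive
functions of $d=o(n)$ covariates, up to logarithmic factors, in an experiment
on $n$ units. A survey differs from such an experiment in that its $n$ units
are chosen from a register whose size $N$ may be far larger.

We answer both questions for additive models with independent auxiliary
variables and homoscedastic normal errors. The components are either Gaussian
random functions or lie in a periodic Sobolev ball. The answer is governed by
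\begin{equation}
R_N=\frac{n\log(N/n)}{d}. \label{DEF:R}
\end{equation}
If the sampling fraction stays away from one, some strategy attains the
Godambe-Joshi bound if and only if $R_N\to\infty$. If $N/n\to\infty$ and
$R_N\to R$, we find the exact limit of the optimal risk as a function of $R$.
The lower bound covers all designs of size $n$ and all estimators, including
biased and nonlinear ones. It is attained by the Horvitz-Thompson (HT)
estimator with equal weights. For finite $R$ we have $d/n\to\infty$, and we
show that under simple random sampling (SRS) no estimator then gains anything
from the auxiliary variables. The whole gain must come from the design.

Two further results assume that $N$ is at most polynomial in $n$. For uniform
auxiliary variables and $0<R<\infty$, the trigonometric version of the design
is asymptotically no worse than SRS for every square integrable regression
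function, whatever its interactions. This resembles Stein's theorem for Latin
hypercube sampling \cite{S87}, except that our points must come from a given
register. Also, the threshold $R_N\to\infty$ can be reached in polynomial
time.

The form of (\ref{DEF:R}) has a precedent. In rerandomization, the variance
reduction depends on the logarithm of the inverse acceptance probability
divided by the dimension \cite{WL22}. Formally, (\ref{DEF:R}) corresponds to
accepting one sample out of $\binom Nn$, far outside the range of the normal
approximation used there. Moreover, a single good sample does not give an
unbiased design. Our main technical result is that the entire register can be
partitioned into samples that are, on average, asymptotically as good as the
best single sample. The proof uses a second moment over doubly stochastic
overlap matrices, as in \cite{AN05}, and controls it by an exponential tilt
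that depends on the overlap matrix. We also use the concentration argument of
Frieze \cite{F90}, and Lindeberg replacement in a smoothed minimum as in
\cite{C05}.

Section 2 sets out the model and the design. Section 3 states the optimality
and robustness results. Section 4 gives the fast design, and Section 5
discusses limitations. The proofs are in the Appendix.

\section{Superpopulation Model and Proposed Design}

Let $U=\{1,\ldots,N\}$, $f=n/N$ and $M=\lfloor N/n\rfloor$. The vectors
$\bx_i=(x_{i1},\ldots,x_{id})$ are known for all $i\in U$, and the target is
$t_y=\sum_{i\in U}y_i$. The $x_{i\alpha}$ have a common law $\nu$, and
$\{\phi_k\}$ is a finite or countable orthonormal system of centered
functions in $L^2(\nu)$. We suppose that
\begin{equation}
y_i=c+m(\bx_i)+\sigma\varepsilon_i,\qquad
m(\bx)=\sum_{\alpha=1}^d\sum_k\theta_{\alpha k}\phi_k(x_\alpha),
\label{model}
\end{equation}
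with $c\in\mathbb R$ unknown. The components are described in one of two
ways.

\begin{enumerate}
\item[(M1)] \textit{Random components.} The $\theta_{\alpha k}$ are
independent $N(0,\lambda_k/d)$, independent of the auxiliary variables, and
$0<\sum_k\lambda_k<\infty$. This includes linear random coefficient models
and additive Gaussian process models.

\item[(M2)] \textit{Sobolev components.} The law $\nu$ is uniform on $[0,1]$,
and the basis is trigonometric: $\phi_{2j-1}(x)=\sqrt2\cos2\pi jx$ and
$\phi_{2j}(x)=\sqrt2\sin2\pi jx$. The coefficients are fixed and satisfy
$\sum_{\alpha,k}a_k^2\theta_{\alpha k}^2\le B^2$, where
$a_{2j-1}=a_{2j}=(2\pi j)^\beta$ and $\beta,B>0$.
\end{enumerate}

A \textit{strategy} consists of a design for a sample $s$ of size $n$ and an
estimator $\hat t_y$ based on $\{y_i\}_{i\in s}$. Both may be randomized, and
both may use all the $\bx_i$ and every feature of the model except $c$ and
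$\theta$. Its risk is the normalized anticipated mean squared error
\[
r_N=nN^{-2}E(\hat t_y-t_y)^2 .
\]
The expectation is over the auxiliary variables, the errors, the design and,
under (M1), the coefficients. The \textit{maximum risk} is the supremum of
$r_N$ over $c$ under (M1), and over $(c,\theta)$ under (M2). Let $r_N^*$ be
its infimum over all strategies. On this scale the Godambe-Joshi bound is
$\sigma^2(1-f)$.

A \textit{partition design} has three steps. First, retain $nM$ units by SRS.
Second, use their auxiliary variables to form a partition
$P=(G_1,\ldots,G_M)$ into groups of size $n$. Third, take as the sample one
group chosen uniformly at random. For a set $G$ of size $n$, write
\[
S_{\alpha k}(G)=n^{-1/2}\sum_{i\in G}\phi_k(x_{i\alpha}).
\]
Given summable weights $\gamma_k\ge0$, the proposed design $p_\gamma$ chooses
$P$ to minimize
\begin{equation}
W(P)=\sum_{g=1}^M\sum_{\alpha=1}^d\sum_k\gamma_kS_{\alpha k}^2(G_g).
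\label{DEF:W}
\end{equation}
Here and below, ties are broken uniformly at random.

\vskip .1in\noindent\textbf{Remark 1.} Since $\sum_gS_{\alpha k}(G_g)$ does
not depend on $P$, minimizing (\ref{DEF:W}) minimizes a between-group sum of
squares. This criterion is known as anticlustering \cite{PK21}, and it is
closely related to the kernel criterion of \cite{K18}. Our contribution is
its asymptotic value and its optimality among all strategies.

\section{Properties of the Strategy}

\subsection{Weighting and balance}

Under a partition design every unit has inclusion probability $n/N$, whatever
the register. The HT estimator is therefore $N\bar y_s$. It is exactly
design-unbiased for every population, and the same positive weights serve all
study variables.

Put $S(m)=n^{-1/2}\sum_{i\in s}m(\bx_i)$. Its design expectation is
$n^{1/2}N^{-1}\sum_{i\in U}m(\bx_i)$. Under the assumptions below, the HT
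estimator thus has risk
\begin{equation}
r_N=\sigma^2(1-f)+ES^2(m)-fEm^2(\bx_1). \label{EQ:risk}
\end{equation}
We measure the imbalance of a design in the $k$th basis function by
\[
\Delta_k=d^{-1}\sum_{\alpha=1}^dES_{\alpha k}^2(s).
\]
SRS has $\Delta_k=1$. Under (M1), $ES^2(m)=\sum_k\lambda_k\Delta_k$.

\subsection{Assumptions}

Limits are taken as $N\to\infty$, with $n=n_N$ and $d=d_N$. The quantities
$\nu$, $\phi_k$, $\lambda_k$, $\beta$, $B$ and $\sigma$ do not change with
$N$.

\begin{enumerate}
\item[(A1)] \textit{$n\to\infty$ and $\limsup f<1$.}
\item[(A2)] \textit{The $x_{i\alpha}$, $i\le N$, $\alpha\le d$, are
independent with law $\nu$, and $\sup_k\|\phi_k\|_\infty\le b<\infty$.}
\item[(A3)] \textit{The $\varepsilon_i$ are independent $N(0,1)$, independent
of the auxiliary variables and the coefficients, and $\sigma>0$.}
\item[(A4)] \textit{$N/n\to\infty$ and $R_N\to R\in[0,\infty]$.}
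\item[(A5)] \textit{$N\le n^{C_0}$ for a constant $C_0$.}
\end{enumerate}

\noindent\textbf{Remark 2.} Continuous auxiliary variables with different
marginal laws can be put on the quantile scale. Normality of the errors is
used only in the lower bounds. Assumption (A4) allows $N/n$ to diverge at any
rate, and (A5) is needed only in Theorems \ref{THM:robust} and
\ref{THM:fast}.

\subsection{Asymptotic properties of the strategy}

For $0<D\le1$, let
\[
\kappa(D)=\tfrac12(D-1-\log D),
\]
the Kullback-Leibler divergence of $N(0,D)$ from $N(0,1)$. The results below
say that a design has a budget $R$, and that reducing $\Delta_k$ from $1$ to
$D$ costs $\kappa(D)$. For $0<R<\infty$, define
\begin{equation}
V(R)=\sum_k\frac{\lambda_k}{1+t\lambda_k},\quad\text{where $t>0$ solves}\quad
\sum_k\kappa\Big(\frac1{1+t\lambda_k}\Big)=R. \label{DEF:V}
\end{equation}
The last sum increases continuously from $0$ to $\infty$ with $t$, so the
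solution is unique. The limiting values are $V(0)=\sum_k\lambda_k$ and
$V(\infty)=0$.

\begin{theorem}\label{THM:random}
Under (M1) and (A1)-(A4),
\[
\lim_{N\to\infty}r_N^*=\sigma^2+V(R).
\]
The limit is attained by the HT estimator under $p_\gamma$ with
$\gamma_k=\lambda_k$. If $R<\infty$ and the design is required to be SRS, the
smallest maximum risk converges instead to $\sigma^2+V(0)$, the limiting risk
of the sample mean.
\end{theorem}

For the Sobolev ball and $0<R<\infty$, let $\mu=\mu(R)\in(0,a_1^{-2})$ solve
\begin{equation}
\sum_k\kappa\{\min(1,\mu a_k^2)\}=R, \label{DEF:mu}
\end{equation}
and put $\mu(0)=a_1^{-2}$ and $\mu(\infty)=0$.

\begin{theorem}\label{THM:minimax}
Under (M2) and (A1)-(A4),
\[
\lim_{N\to\infty}r_N^*=\sigma^2+B^2\mu(R).
\]
For $0<R<\infty$, the limit is attained by the HT estimator under $p_\gamma$
with $\gamma_k=\{(\mu a_k^2)^{-1}-1\}_+$. If $R<\infty$ and the design is
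required to be SRS, the smallest maximum risk converges instead to
$\sigma^2+B^2\mu(0)$.
\end{theorem}

The minimax design uses finitely many frequencies, and it depends on neither
$B$ nor $\sigma$. The next theorem also covers sampling fractions that stay
away from zero, as they do in \cite{WW11}. For those, its condition reduces
to $d=o(n)$.

\begin{theorem}\label{THM:threshold}
Under (A1)-(A3) and either (M1) or (M2),
\[
r_N^*-\sigma^2(1-f)\to0\quad\text{if and only if}\quad d=o\{n\log(N/n)\}.
\]
When this holds, the Godambe-Joshi bound is asymptotically attained by the HT
estimator under an equal probability design.
\end{theorem}

A design selected so strongly for additive balance might be expected to
perform badly when interactions are present. The following theorem shows that
it loses nothing to first order. For comparison, the sample mean under SRS has
risk $(1-f)(\sigma^2+\|m\|_2^2)$.

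\begin{theorem}\label{THM:robust}
Assume (A1)-(A5) with $0<R<\infty$, uniform $\nu$ and the trigonometric
basis. Let $D_{2j-1}=D_{2j}\in(0,1]$ equal $1$ for all large $j$ and satisfy
$\sum_k\kappa(D_k)=R$. Put $\gamma_k=D_k^{-1}-1$. There is a sequence
$\delta_N\to0$ such that, for every centered $m\in L^2([0,1]^d)$, additive or
not, the HT estimator under $p_\gamma$ satisfies
\begin{equation}
r_N\le\sigma^2+(1+\delta_N)\|m\|_2^2
-\sum_{\alpha,k}(1-D_k)\theta_{\alpha k}^2, \label{EQ:robust}
\end{equation}
where $\theta_{\alpha k}=\int m(\bx)\phi_k(x_\alpha)\,d\bx$.
\end{theorem}

\section{A Fast Design}

Anticlustering is NP-hard in general. A fast heuristic based on assignment
problems was proposed in \cite{BGHY26}. We analyze a two-stage design that
also solves assignment problems.

Fix integers $J\ge1$ and $\ell<n$, and let
$\psi_i=\{\phi_k(x_{i\alpha})\}_{\alpha\le d,k\le J}$. Divide the retained
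units at random into $n$ batches of size $M$. Each group will receive one unit
from each batch. At the first stage, deal out $n-\ell$ batches at random, and
let $\bA_g$ be the sum of the $\psi_i$ dealt to group $g$. At the second
stage, assign each remaining batch by the bijection $\pi$ from groups to its
units that minimizes
\[
\sum_{g=1}^M\langle\bA_g,\psi_{\pi(g)}\rangle .
\]
The $\bA_g$ are not updated. Given the $\psi_i$, this takes
$O(nM^2dJ+nM^3)$ arithmetic operations.

\begin{theorem}\label{THM:fast}
(i) Assume (A1)-(A5) with $0<R<\infty$. Let $D\in(0,1)$ solve
$2RD^2=J(1-D)$, and take $\ell=\lfloor Dn\rfloor$. The two-stage design
satisfies
\[
\limsup_{N\to\infty}\max_{k\le J}\Delta_k\le D\le\{J/(2R)\}^{1/2},\qquad
\limsup_{N\to\infty}\sup_{k>J}\Delta_k\le1 .
\]
For uniform $\nu$, the trigonometric basis and even $J$, it also satisfies
(\ref{EQ:robust}) with $D_k=D$ for $k\le J$ and $D_k=1$ for $k>J$.

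(ii) If (A5) is added to the assumptions of Theorem \ref{THM:threshold} and
$d=o\{n\log(N/n)\}$, the design in that theorem can be taken to use
polynomially many arithmetic operations and basis function evaluations.
\end{theorem}

\noindent\textbf{Remark 3.} With one basis function per variable, as in a
linear model, the optimal strategy leaves the fraction $\kappa^{-1}(R)$ of the
explainable variance. Table \ref{TAB:limits} evaluates the limiting formulas
in this case. Its entries are not simulation results.

\begin{table}[ht]
\caption{Limiting fraction of the explainable variance that remains under
(M1) with one basis function per variable.}\label{TAB:limits}
\centering\vskip .05in
\begin{tabular}{lcccc}\hline
$R$ & $0.1$ & $0.5$ & $1$ & $2$\\ \hline
SRS with the best estimator & $1$ & $1$ & $1$ & $1$\\
Two-stage design (upper bound) & $0.854$ & $0.618$ & $0.500$ & $0.390$\\
Optimal strategy & $0.493$ & $0.159$ & $0.052$ & $0.007$\\ \hline
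\end{tabular}
\end{table}

\section{Discussion}

In classical sampling theory the population size hardly matters once the
sampling fraction is small. In the models studied here it matters to first
order. A larger register offers more samples to choose from, and this
multiplies the number of usable auxiliary variables by $\log(N/n)$. In the
critical range, no estimator can recover that gain after a simple random
sample has been drawn.

Our upper bounds rely on independence of the auxiliary variables, and all
risks are averaged over the register. Only design-unbiasedness holds for
every fixed population. Dependent auxiliary variables and optimality under
heteroscedasticity are not treated. Nor are sparse models, in which variable
selection may handle a larger $d$. As with systematic sampling, many joint
inclusion probabilities vanish once the partition is fixed, and we do not
provide a variance estimator.

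Two questions remain open within the model. For a fixed sampling fraction we
have the threshold but not the constant. We also do not know whether the
optimal constant can be reached in polynomial time.

\vspace{.5cm}\noindent\textbf{Appendix}\vspace{.2cm}

\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}\setcounter{equation}{0}

Assumptions (A1)-(A3) are in force throughout. The Euclidean norm is
$|\cdot|$, and $C$ denotes a constant that does not depend on $N$. The
inequalities of Hoeffding, Bernstein and Sudakov-Fernique, Gaussian
concentration and covering number bounds are used in their standard forms; see
\cite{V18}. Under (A4) with $R<\infty$, both $n$ and $\log M$ are $o(d)$, and
$n\log M=\{R+o(1)\}d$.

\vspace{.3cm}\noindent\textbf{A.1. Bounds That Hold for Every Design}
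\vspace{.2cm}

We have $\log\binom Nn\le dR_N+n$. For a fixed unit vector $u$, Hoeffding's
lemma gives
\begin{equation}
E\exp\Big[\frac1{4b^2}\Big\{\sum_iu_i\phi_k(x_{i\alpha})\Big\}^2\Big]
\le\sqrt2 . \label{EQ:subg}
\end{equation}
Write $S_\alpha(s)=\{S_{\alpha k}(s)\}_k$ and $S^\circ=S_1(\{1,\ldots,n\})$.

\begin{lemma}\label{LEM:entropy}
For every design and every continuous function $H$ of finitely many
coordinates,
\[
d^{-1}\sum_\alpha EH\{S_\alpha(s)\}\le R_N+n/d+\log Ee^{H(S^\circ)}.
\]
\end{lemma}

\noindent\textbf{Proof.} By Jensen's inequality and independence over
$\alpha$,
\[
\exp\Big[E\sum_\alpha H\{S_\alpha(s)\}\Big]
\le\sum_{|G|=n}E\exp\Big[\sum_\alpha H\{S_\alpha(G)\}\Big]
=\binom Nn\{Ee^{H(S^\circ)}\}^d .
\]
Take logarithms. \hfill$\square$

\vspace{.2cm}
For summable $\lambda_k\ge0$, not all zero, let
$\bz_i=\{(\lambda_k/d)^{1/2}\phi_k(x_{i\alpha})\}_{\alpha,k}$ and
$\tau=\sum_k\lambda_k$.

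\begin{lemma}\label{LEM:op}
If $R_N+n/d$ is bounded, there is a constant $C_1$ such that, with probability
at least $1-e^{-d}$, $|\sum_{i\in s}u_i\bz_i|^2\le C_1|u|^2$ for all $s$ of
size $n$ and all $u\in\mathbb R^s$.
\end{lemma}

\noindent\textbf{Proof.} Fix $s$ and a unit vector $u$. Convexity,
(\ref{EQ:subg}) and independence over $\alpha$ give
$E\exp\{d|\sum u_i\bz_i|^2/(4b^2\tau)\}\le2^{d/2}$. Apply Markov's inequality
to every $s$ and every point of a $1/2$-net of the unit sphere. There are at
most $\binom Nn5^n\le e^{Cd}$ such pairs, and the norm of a linear map is at
most twice its maximum on the net. \hfill$\square$

\vspace{.3cm}\noindent\textbf{A.2. The Optimal Partition}\vspace{.2cm}

In this subsection we assume (A4) with $0<R<\infty$. We fix
$D_1,\ldots,D_J\in(0,1]$ with $\sum_{k\le J}\kappa(D_k)=R$, and set $D_k=1$
for $k>J$ and $\gamma_k=D_k^{-1}-1$. Note that
\begin{equation}
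\log(1+\gamma_k)-\gamma_kD_k=2\kappa(D_k). \label{EQ:dual}
\end{equation}

\begin{theorem}\label{THM:profile}
Under these conditions, $p_\gamma$ satisfies
$\limsup_N\sup_k(\Delta_k-D_k)\le0$.
\end{theorem}

We first treat Gaussian data.

\begin{lemma}\label{LEM:gauss}
If the $\phi_k(x_{i\alpha})$, $k\le J$, in (\ref{DEF:W}) are replaced by
independent $N(0,1)$ variables, then
$\limsup_N(Md)^{-1}E\min_PW(P)\le\sum_k\gamma_kD_k$.
\end{lemma}

\noindent\textbf{Proof.} Fix $\delta\in(0,1)$. In this proof $C$ does not
depend on $\delta$, and $N$ is large given $\delta$. Let $\mathcal E(P)$ be
the event that
\[
\Big|d^{-1}\sum_\alpha S_{\alpha k}(G_g)S_{\alpha k}(G_h)
-D_k1_{\{g=h\}}\Big|\le\delta^2\quad\text{for all }g,h\le M,\ k\le J.
\]

\textit{Step 1: one partition.} The $S_{\alpha k}(G_g)$ are independent
$N(0,1)$. If they were independent $N(0,D_k)$ instead, $\mathcal E(P)$ would
have probability tending to one, by Bernstein's inequality and $\log M=o(d)$.
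The density of the first law with respect to the second is
$\prod_{g,\alpha,k}D_k^{1/2}\exp\{\gamma_kS_{\alpha k}^2(G_g)/2\}$. Bounding
it below on $\mathcal E(P)$ and using (\ref{EQ:dual}), we get
\begin{equation}
\Pr\{\mathcal E(P)\}\ge\exp\{-Md(R+C\delta)\}. \label{EQ:first}
\end{equation}

\textit{Step 2: two partitions.} For partitions $P$ and $P'$, the matrix
$\rho$ with entries $\rho_{gh}=|G_g\cap G_h'|/n$ is doubly stochastic. Let
$\rho_1,\ldots,\rho_M\in[0,1]$ be its singular values, and let
$\|\rho\|_*=\sum_j\rho_j$. We claim that
\begin{equation}
\Pr\{\mathcal E(P)\cap\mathcal E(P')\}
\le\exp\{-dR(2M-\|\rho\|_*)+C\delta Md\}. \label{EQ:pair}
\end{equation}
Fix $k\le J$ and suppress it. The vectors $Y_\alpha=\{S_\alpha(G_g)\}_g$ and
$Y'_\alpha=\{S_\alpha(G'_h)\}_h$ are standard normal in $\mathbb R^M$, with
cross-covariance $\rho$. Define
\[
T=\gamma\{I+(1-\delta)\rho\rho^\T\}^{-1},\qquad
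T'=\gamma\{I+(1-\delta)\rho^\T\rho\}^{-1}.
\]
Since $\rho\rho^\T$ is doubly stochastic, the Neumann series gives
$\sum_{g,h}|T_{gh}|\le\gamma M/\delta$, and likewise for $T'$. Also
$\tr T=\tr T'$. On $\mathcal E(P)\cap\mathcal E(P')$, therefore,
\begin{equation}
\frac12\sum_\alpha\{Y_\alpha^\T TY_\alpha+(Y'_\alpha)^\T T'Y'_\alpha\}
\le d(D\tr T+\delta\gamma M). \label{EQ:tilt}
\end{equation}
Put $p_j=1+(1-\delta)\rho_j^2\in[1,2]$ and $v_j=\gamma/p_j$. In the singular
bases of $\rho$, both $T$ and $T'$ equal $\mathrm{diag}(v_j)$, and
$(Y_\alpha,Y'_\alpha)$ splits into independent pairs with correlations
$\rho_j$. Hence
\[
E\exp\big[-\tfrac12\{Y_\alpha^\T TY_\alpha+(Y'_\alpha)^\T T'Y'_\alpha\}\big]
=\prod_j\{(1+v_j)^2-\rho_j^2v_j^2\}^{-1/2}.
\]
For $1\le q\le2$ and $x\ge0$, $(1+x)^q\le1+qx+q(q-1)x^2/2$. With $q=2/p_j$
and $x=\gamma=p_jv_j$, this gives
\[
(1+\gamma)^{2/p_j}\le(1+v_j)^2-(1-\delta)\rho_j^2v_j^2
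\le(1+\delta\gamma^2)\{(1+v_j)^2-\rho_j^2v_j^2\}.
\]
Moreover $2/p_j\ge2/(1+\rho_j^2)\ge2-\rho_j$, because
$2-(2-x)(1+x^2)=x(1-x)^2$. By (\ref{EQ:dual}),
\[
\tfrac12\log\{(1+v_j)^2-\rho_j^2v_j^2\}-Dv_j
\ge\frac{2\kappa(D)}{p_j}-\frac{\delta\gamma^2}2
\ge(2-\rho_j)\kappa(D)-\frac{\delta\gamma^2}2 .
\]
Markov's inequality now bounds the probability of (\ref{EQ:tilt}) by
$\exp\{-d\kappa(D)(2M-\|\rho\|_*)+C\delta Md\}$. These events are independent
over $k$, and multiplying their bounds proves (\ref{EQ:pair}).

\textit{Step 3: counting overlaps.} Fix $P$, and let $E'$ denote the average
over all labelled partitions $P'$ into groups of size $n$. Let $Z$ be the
number of units that lie in cells $G_g\cap G'_h$ with $\rho_{gh}>\delta^2$.
These entries of $\rho$ form a matrix of nuclear norm at most $Z/n$. The
remaining entries form a matrix of Frobenius norm at most $\delta\sqrt M$,
hence of nuclear norm at most $\delta M$. Thus
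$\|\rho\|_*\le Z/n+\delta M$.

Each row has at most $L=\lfloor\delta^{-2}\rfloor$ large entries, so
\[
M^Z\le\prod_{g=1}^M\ \sum_{I\subset\{1,\ldots,M\},\,|I|=L}
M^{|G_g\cap\bigcup_{h\in I}G'_h|}.
\]
If the labels in $P'$ were independent and uniform, the right side would have
expectation at most $\{M^L(1+L)^n\}^M$. Such labels give equal group sizes
with probability $(nM)!/\{(n!)^MM^{nM}\}\ge e^{-nM}$. It follows that
\[
E'M^Z\le e^{nM}\{M^L(1+L)^n\}^M=e^{o(Md)}.
\]
Since $dR=n\log M+o(d)$ and $Z\le nM$, we obtain
\begin{equation}
E'\exp(dR\|\rho\|_*)\le e^{C\delta Md}. \label{EQ:count}
\end{equation}

\textit{Step 4: concentration.} Apply the Cauchy-Schwarz inequality to the
number of partitions for which $\mathcal E(P)$ occurs. By (\ref{EQ:first}),
(\ref{EQ:pair}) and (\ref{EQ:count}),
\[
\Pr\Big\{\bigcup_P\mathcal E(P)\Big\}
\ge\frac{\Pr\{\mathcal E(P)\}^2}{E'\Pr\{\mathcal E(P)\cap\mathcal E(P')\}}
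\ge e^{-C\delta Md}.
\]
On this union, $F=\min_PW^{1/2}(P)$ is at most
$F_0=\{Md\sum_k\gamma_k(D_k+\delta^2)\}^{1/2}$. As a function of the Gaussian
array, $F$ is Lipschitz with constant $\bar\gamma^{1/2}$, where
$\bar\gamma=\max_k\gamma_k$. Hence
$\Pr(F\le EF-x)\le e^{-x^2/(2\bar\gamma)}$ for $x\ge0$, and
$\mathrm{Var}(F)\le\bar\gamma$. The first inequality forces
$EF\le F_0+C(\delta Md)^{1/2}$. Square this bound, add the variance, and let
$N\to\infty$ and then $\delta\to0$. \hfill$\square$

\vspace{.2cm}
Let $h_L(x)=L(1-e^{-x^2/L})$ for $0<L<\infty$, and $h_\infty(x)=x^2$. Then
$0\le h_L\le h_\infty$, and $h_L\to h_\infty$ uniformly on compact sets. Define
$W_L(P)$ by replacing each square in (\ref{DEF:W}) with $h_L$. We now return
to the actual auxiliary variables.

\begin{lemma}\label{LEM:lindeberg}
There is a sequence $L_N\to\infty$ such that
\[
\limsup_N(Md)^{-1}E\min_PW_{L_N}(P)\le\sum_k\gamma_kD_k .
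\]
\end{lemma}

\noindent\textbf{Proof.} Fix finite $L,\eta>0$, and let
$\Phi=-\eta^{-1}\log\sum_Pe^{-\eta W_L(P)}$. There are at most $M^{nM}$
partitions, so $\Phi\le\min_PW_L(P)\le\Phi+\eta^{-1}nM\log M$.

For each $P$, the block $\{\phi_k(x_{i\alpha})\}_{k\le J}$ enters only $J$
terms of $W_L(P)$, with coefficient $n^{-1/2}$. The derivatives of $W_L(P)$ of
order $q=1,2,3$ in this block are therefore $O(n^{-q/2})$, uniformly in $P$
and in the data. So the third derivatives of $\Phi$ in the block are
$O(n^{-3/2})$. The block is bounded and has the same first two moments as a
standard normal vector. By Taylor's theorem, replacing it by such a vector
changes $E\Phi$ by $O(n^{-3/2})$. Replacing all $nMd$ blocks in turn changes
$E\Phi$ by $o(Md)$.

Lemma \ref{LEM:gauss} and $W_L\le W$ now give
\[
\limsup_N(Md)^{-1}E\min_PW_L(P)\le\sum_k\gamma_kD_k+R/\eta .
\]
Let $\eta\to\infty$, and choose $L_N$ to diverge slowly enough.
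\hfill$\square$

\begin{lemma}\label{LEM:rigid}
Let $L_N\to\infty$, with $L_N=\infty$ allowed. If a sequence of designs
satisfies
\[
\limsup_Nd^{-1}\sum_{\alpha,k}\gamma_kEh_{L_N}\{S_{\alpha k}(s)\}
\le\sum_k\gamma_kD_k,
\]
then $\limsup_N\sup_k(\Delta_k-D_k)\le0$.
\end{lemma}

\noindent\textbf{Proof.} It suffices to consider an index $j=j_N$ that, along
a subsequence, is either constant or always exceeds $J$. In both cases $D_j$
is constant. For $0<u<1/(8b^2)$, take
\[
H(S)=uS_j^2-\tfrac12\sum_{k\le J}\gamma_kh_{L_N}(S_k).
\]
The coordinates of $S^\circ$ involved converge jointly to independent standard
normals, by the central limit theorem for bounded arrays. By (\ref{EQ:subg}),
$e^{H(S^\circ)}$ is bounded in $L^2$. Thus
\[
Ee^{H(S^\circ)}\to(1-2uD_j)^{-1/2}\prod_{k\le J}(1+\gamma_k)^{-1/2}.
\]
Lemma \ref{LEM:entropy} and the hypothesis give
\[
u\limsup_N\Delta_j\le R-\tfrac12\sum_k\{\log(1+\gamma_k)-\gamma_kD_k\}
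-\tfrac12\log(1-2uD_j).
\]
The first two terms cancel by (\ref{EQ:dual}). Divide by $u$ and let $u\to0$.
\hfill$\square$

\vspace{.2cm}
\noindent\textbf{Proof of Theorem \ref{THM:profile}.} By Lemma
\ref{LEM:lindeberg}, Lemma \ref{LEM:rigid} applies to the partition design
that minimizes $W_{L_N}$. For that design,
$(Md)^{-1}EW(P)=\sum_k\gamma_k\Delta_k\le\sum_k\gamma_kD_k+o(1)$. The same
bound then holds for the minimizer of $W$. Apply Lemma \ref{LEM:rigid} to
$p_\gamma$ with $L_N=\infty$. \hfill$\square$

\vspace{.3cm}\noindent\textbf{A.3. Lower Bounds for All Strategies}
\vspace{.2cm}

We work under (M1), with $\bz_i$ as in Section A.1 and
$\bar\bz=N^{-1}\sum_{i\in U}\bz_i$. For $u\in\mathbb R^s$ with
$\sum_iu_i=\sqrt n$, define
\begin{equation}
Q(s,u)=\sigma^2(|u|^2-f)+\Big|\sum_{i\in s}u_i\bz_i-\sqrt n\,\bar\bz\Big|^2 .
\label{DEF:Q}
\end{equation}
This is the variance of $\sum_{i\in s}u_iy_i-\sqrt n\,t_y/N$ given the
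auxiliary variables and $s$. Let $Q(s)=\min_uQ(s,u)$ and $Q^*=\min_sQ(s)$.
Since $|u|\ge1$, we have $Q^*\ge\sigma^2(1-f)$.

\begin{lemma}\label{LEM:bayes}
Suppose that $\Pr\{Q(s)\ge q\}\to1$ for a constant $q\ge0$, and let $\Omega$
be an event determined by $\theta$ with $\Pr(\Omega)\to1$. Then every
estimator satisfies
\[
\liminf_N\sup_cE\{nN^{-2}(\hat t_y-t_y)^21_\Omega\}\ge q .
\]
\end{lemma}

\noindent\textbf{Proof.} Give $c$ an independent $N(0,A)$ prior. Given the
auxiliary variables, $s$ and the observed responses, $\sqrt n\,t_y/N$ is
normal. Its variance $Q_A(s)$ is the smallest error variance of a linear
predictor $\sum_su_iy_i$. The intercept contributes $A(\sum_iu_i-\sqrt n)^2$
to that error variance, so $Q_A(s)\uparrow Q(s)$ as $A\to\infty$.

Let $\zeta$ be an independent $N(0,1)$ variable and $L>0$. The mean of a
normal law minimizes expected truncated squared error. Also
$x1_\Omega\ge\min(x,L)-L1_{\Omega^c}$ for $x\ge0$. The supremum in the lemma
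is therefore at least $E\min\{Q_A(s)\zeta^2,L\}-L\Pr(\Omega^c)$. Let $A$, $N$
and $L$ tend to infinity, in that order. \hfill$\square$

\begin{lemma}\label{LEM:converse}
Assume (A4) with $R<\infty$. For every $\delta>0$,
$\Pr\{Q^*\ge\sigma^2+V(R)-\delta\}\to1$. Under SRS,
$\Pr\{Q(s)\ge\sigma^2+V(0)-\delta\}\to1$.
\end{lemma}

\noindent\textbf{Proof.} For $t>0$ and finite $J$, put
\[
v=t^{-1}\Big\{\sum_{k\le J}\log(1+t\lambda_k)-2R\Big\}\le\tau .
\]
If $R>0$ and $t$ solves (\ref{DEF:V}), then $v\to V(R)$ as $J$ increases. If
$R=0$, then $v\to V(0)$ on letting $t\to0$ and then increasing $J$. So it is
enough to prove the first claim with $v$ in place of $V(R)$, and we may assume
$v>\delta$. Delete from $\bz_i$ the coordinates with $k>J$, which can only
decrease $Q$.

We have $E|\sqrt n\,\bar\bz|^2\le f\tau\to0$. If
$|u|^2>C_2=1+\tau/\sigma^2$, then $Q(s,u)\ge\sigma^2+\tau-o(1)$. It remains to
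bound $|\sum u_i\bz_i|$ below on
$\mathcal U_s=\{u\in\mathbb R^s:\sum u_i=\sqrt n,\ |u|^2\le C_2\}$.

Let $\chi$ be the characteristic function of $\{\phi_k(x_{11})\}_{k\le J}$,
and let $\zeta\sim N\{0,\mathrm{diag}(t\lambda_k)\}$. For fixed
$u\in\mathcal U_s$,
\begin{equation}
E\exp\Big[-\frac t2\sum_{k\le J}\lambda_k
\Big\{\sum_iu_i\phi_k(x_{i1})\Big\}^2\Big]=E\prod_i\chi(u_i\zeta).
\label{EQ:laplace}
\end{equation}
Call $i$ light if $|u_i|\le n^{-1/4}$. The other indices contribute at most
$C_2n^{1/4}$ to $\sum|u_i|$. By the Cauchy-Schwarz inequality, the light
indices thus satisfy $\sum u_i^2\ge1-o(1)$. For fixed $\zeta$ and light $i$,
$|\chi(u_i\zeta)|\le\exp[-\{1-o(1)\}u_i^2|\zeta|^2/2]$, and the other factors
have modulus at most one. By Fatou's lemma, applied along any sequence of
vectors $u$, (\ref{EQ:laplace}) is at most
\[
Ee^{-|\zeta|^2/2}+o(1)=\prod_{k\le J}(1+t\lambda_k)^{-1/2}+o(1),
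\]
uniformly in $u$. Independence over $\alpha$ and Markov's inequality give
\[
\Pr\Big(\Big|\sum_iu_i\bz_i\Big|^2\le v-\delta\Big)
\le\exp[-d\{R+t\delta/2-o(1)\}].
\]
Each $\mathcal U_s$ contains a $\delta$-net of size
$(1+2\sqrt{C_2}/\delta)^n=e^{o(d)}$, and there are at most $e^{d\{R+o(1)\}}$
samples. By a union bound and Lemma \ref{LEM:op}, with probability tending to
one,
\[
\Big|\sum_iu_i\bz_i\Big|\ge(v-\delta)^{1/2}-C_1^{1/2}\delta
\quad\text{for all $s$ and all }u\in\mathcal U_s .
\]
As $\delta$ is arbitrary, the first claim follows from (\ref{DEF:Q}).

Under SRS, $s$ is independent of the auxiliary variables, so no union over
samples is needed. The same proof then applies with $0$ in place of $R$.
\hfill$\square$

\vspace{.3cm}\noindent\textbf{A.4. Proofs of Theorems \ref{THM:random},
\ref{THM:minimax}, \ref{THM:threshold} and \ref{THM:robust}}\vspace{.2cm}

When $N/n\to\infty$ and $R_N\to\infty$, we use \textit{padding}. Fix
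$R'\in(0,\infty)$, generate artificial independent auxiliary variables with
law $\nu$ until there are $\lceil n\log(N/n)/R'\rceil$ in all, and apply the
design to the enlarged register. Our designs treat the variables
symmetrically, so $\Delta_k$ is the same over the original variables as over
all of them.

\vspace{.2cm}
\noindent\textbf{Proof of Theorem \ref{THM:random}.} The lower bounds follow
from Lemmas \ref{LEM:bayes} and \ref{LEM:converse}, and for $R=\infty$ from
$Q^*\ge\sigma^2(1-f)$. Under SRS, the sample mean attains the stated limit.

The design $p_\lambda$ minimizes $\sum_k\lambda_k\Delta_k$ among partition
designs. By (\ref{EQ:risk}), it suffices to find partition designs for which
the upper limit of this sum is arbitrarily close to $V(R)$. For $R=0$, use a
random partition. For $0<R<\infty$, take $J$ large and solve the equation in
(\ref{DEF:V}) with the sum restricted to $k\le J$. Its solution $t_J$ is at
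least $t$. Theorem \ref{THM:profile}, with $D_k=(1+t_J\lambda_k)^{-1}$ for
$k\le J$, gives
\[
\limsup_N\sum_k\lambda_k\Delta_k\le V(R)+\sum_{k>J}\lambda_k .
\]
For $R=\infty$, use padding and let $R'\to\infty$. \hfill$\square$

\vspace{.2cm}
For uniform $\nu$, call a design \textit{invariant} if its selection
probabilities are unchanged when the same translation modulo one, coordinate
reflection or coordinate permutation is applied to all the $\bx_i$. With the
trigonometric basis, $p_\gamma$ is invariant if $\gamma_{2j-1}=\gamma_{2j}$,
because $W(P)$ is unchanged. The two-stage design with even $J$ is invariant,
because the inner products $\langle\psi_i,\psi_{i'}\rangle$ are unchanged.

For $\omega\in\mathbb Z^d$, let
$e_\omega(\bx)=\exp(2\pi\mathrm i\,\omega^\T\bx)$ and
$\Delta(\omega)=E|S(e_\omega)|^2$. Under an invariant design, translations
show that $ES(e_\omega)\overline{S(e_{\omega'})}=0$ for $\omega\ne\omega'$.
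Under a partition design $ES^2(m)\le n\|m\|_2^2$, so we may pass to limits in
$L^2$. A centered $m$ with Fourier coefficients $m_\omega$ thus satisfies
\begin{equation}
ES^2(m)=\sum_{\alpha,k}\Delta_k\theta_{\alpha k}^2
+\sum_{\omega:\,|\mathrm{supp}\,\omega|\ge2}\Delta(\omega)|m_\omega|^2 .
\label{EQ:fourier}
\end{equation}
Here we have used that $\Delta(\omega)$ is constant on the orbits of signed
permutations.

\vspace{.2cm}
\noindent\textbf{Proof of Theorem \ref{THM:minimax}.} Let $0<R<\infty$,
$D_k=\min(1,\mu a_k^2)$ and $\gamma_k=D_k^{-1}-1$. By (\ref{EQ:fourier}) and
Theorem \ref{THM:profile}, uniformly over the Sobolev ball,
\[
ES^2(m)\le\sum_{\alpha,k}\{\mu a_k^2+o(1)\}\theta_{\alpha k}^2
\le\mu B^2+o(1).
\]
With (\ref{EQ:risk}), this gives the upper bound. For $R=\infty$ use padding,
and for $R=0$ use the sample mean under SRS.

For the lower bound we use a Gaussian prior that nearly fills the ball, as in
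Pinsker \cite{P80}. Take (M1) with $\lambda_k=\gamma_k/t$, where $t$ is chosen
so that $\sum_ka_k^2\lambda_k=(1-\delta)B^2$. This $t$ solves the equation in
(\ref{DEF:V}), and
\[
V(R)=\sum_k\lambda_kD_k=\mu\sum_ka_k^2\lambda_k=(1-\delta)\mu B^2 .
\]
Let $\Omega$ be the event that $\theta$ lies in the ball. Since $d\to\infty$,
the law of large numbers gives $\Pr(\Omega)\to1$. Apply Lemmas
\ref{LEM:bayes} and \ref{LEM:converse}, and let $\delta\to0$.

For $R=0$, and for the claim about SRS, use instead the prior whose only
nonzero variance parameter is $\lambda_1=(1-\delta)B^2/a_1^2$. Finally, the
proof of Lemma \ref{LEM:bayes} with $\theta=0$ shows that
$r_N^*\ge\sigma^2(1-f)$ for every $N$, which covers $R=\infty$.
\hfill$\square$

\vspace{.2cm}
\noindent\textbf{Proof of Theorem \ref{THM:threshold}.} Passing to
subsequences, we may assume that $R_N$ converges in $[0,\infty]$ and that $f$
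converges in $[0,1)$. If $f\to0$, the result follows from Theorems
\ref{THM:random} and \ref{THM:minimax} and their proofs, since $V(R)$ and
$\mu(R)$ vanish only at $R=\infty$. So let $f\to f_0\in(0,1)$. Then
$R_N\to\infty$ if and only if $d=o(n)$.

\textit{Necessity.} Suppose that $n/d$ is bounded. Under (M1), keep in
$\bz_i$ a single basis function with $\lambda=\lambda_k>0$. Under (M2), use
the prior with $\lambda=\lambda_1=B^2/(2a_1^2)$ alone, and $\Omega$ as above.
Put $u_i^\circ=1_{\{i\in s\}}/\sqrt n$ and $w_i=u_i^\circ-\sqrt n/N$ for
$i\in U$. Then $|w|^2=1-f$ and $\max_i|w_i|\to0$. For a fixed $s$, the central
limit theorem and Markov's inequality give
\[
\Pr\Big(\Big|\sum_{i\in U}w_i\bz_i\Big|^2\le1/t\Big)
\le e^{d/2}\big[\{1+t\lambda(1-f_0)\}^{-1/2}+o(1)\big]^d .
\]
There are at most $2^N\le e^{Cd}$ samples. For a large constant $t$,
therefore, $|\sum w_i\bz_i|>t^{-1/2}$ for all $s$ with probability tending to
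one. Since $|u|^2=1+|u-u^\circ|^2$, Lemma \ref{LEM:op} then gives
\[
Q(s,u)-\sigma^2(1-f)\ge\sigma^2|u-u^\circ|^2
+\big(t^{-1/2}-C_1^{1/2}|u-u^\circ|\big)_+^2 .
\]
The right side is bounded away from zero, and Lemma \ref{LEM:bayes} applies.

\textit{Sufficiency.} Suppose that $d=o(n)$, and fix $\delta>0$. Divide the
range of each auxiliary variable into $K$ cells. Write $m=m_1+m_2$, where
$m_1$ replaces every component by its cell means. We can arrange that
$Em_2^2(\bx_1)\le\delta$ with $K$ independent of $d$. Under (M1), take cells
on which the first finitely many $\phi_k$ are nearly constant. Under (M2),
take equal intervals and use compactness of the univariate Sobolev ball in
$L^2$. We also have $Em_1^4(\bx_1)\le C_K$. Under (M1) this holds because
$m_1(\bx_1)$ is conditionally normal with variance at most $b^2\tau$. Under
(M2) it follows from Hoeffding's inequality, since the squared supremum norms
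of the components of $m_1$ sum to at most $KB^2/a_1^2$.

Run the flight phase of the cube method \cite{DT04} on the $dK$ cell
indicators. It yields a random $q\in[0,1]^N$ with design mean $(f,\ldots,f)$,
the same cell totals as that vector, and a set $F$ of at most $dK$ fractional
entries. In particular $\sum q_i=n$. Round $q$ by the pivotal method, which
preserves the means and the sum and gives nonpositive covariances \cite{S01}.
The resulting inclusion indicators $I_i$ have design mean $f$, and the design
depends on the register only through the cells.

Since $\sum_i(q_i-f)m_1(\bx_i)=0$, the Sen-Yates-Grundy formula and the
Cauchy-Schwarz inequality give
\[
\frac1nE\Big\{\sum_i(I_i-f)m_1(\bx_i)\Big\}^2
\le\frac1nE\sum_{i\in F}m_1^2(\bx_i)\le\frac{(dKNC_K)^{1/2}}n\to0 .
\]
Given the cells, $s$ and $\theta$, the $m_2(\bx_i)$ are independent and
centered. They are therefore uncorrelated with the error from $m_1$, and they
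add $(1-f)Em_2^2(\bx_1)\le\delta$ to the risk. The maximum risk of the HT
estimator is thus at most $\sigma^2(1-f)+\delta+o(1)$. Let $\delta\to0$ slowly.
\hfill$\square$

\vspace{.2cm}
Theorem \ref{THM:robust} follows from (\ref{EQ:risk}), (\ref{EQ:fourier}),
Theorem \ref{THM:profile} and the next lemma.

\begin{lemma}\label{LEM:interaction}
Assume uniform $\nu$, (A4) with $0<R<\infty$, and (A5). Under an invariant
design, $\Delta(\omega)\to1$ uniformly over all $\omega$ with at least two
nonzero entries.
\end{lemma}

\noindent\textbf{Proof.} Let $\omega$ have $q\ge2$ nonzero entries, let $O$ be
its orbit under signed permutations, and put
$K_\omega=|O|^{-1}\sum_{\omega'\in O}e_{\omega'}$. By invariance,
\[
\Delta(\omega)-1=n^{-1}E\sum_{i\ne j\in s}K_\omega(\bx_i-\bx_j).
\]
Fix an integer $q_0>4C_0$. If $q\ge q_0$ and $N$ is large, then
$|O|\ge2^q\binom dq\ge\min\{\binom d{q_0},2^{d/2}\}\ge N^4$. Since
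$\|K_\omega\|_2=|O|^{-1/2}$, summing absolute values over all pairs in $U$
gives $|\Delta(\omega)-1|\le1/n$.

Now let $q<q_0$, and denote the nonzero entries by $\omega_1,\ldots,\omega_q$.
Then $K_\omega(\bx)$ is the average of $\prod_l\cos(2\pi\omega_lx_{\alpha_l})$
over distinct indices $\alpha_1,\ldots,\alpha_q$. Allowing repeated indices
changes the average by at most $q^2/d$. With
$c_a(\bx)=d^{-1}\sum_\alpha\cos(2\pi ax_\alpha)$, it follows that
\[
|K_\omega|\le(c_{\omega_1}^2+c_{\omega_2}^2)/2+q_0^2/d .
\]
Multiplication by a nonzero integer preserves the uniform law modulo one, and
$n/d\to0$. So it suffices to show that $E\max_sF_s=o(n)$, where
\[
F_s=\sum_{i<j\in s}c_1^2(\bx_i-\bx_j)=\sum_{i<j\in s}\langle\bz_i,\bz_j\rangle^2
\]
and $\bz_i=d^{-1/2}(\cos2\pi x_{i\alpha},\sin2\pi x_{i\alpha})_{\alpha\le d}$.

The $\bz_i$ are unit vectors, and $Ee^{\langle v,\bz_i\rangle}\le
e^{|v|^2/(2d)}$ by Hoeffding's lemma. Let $\mathcal G$ be the event of Lemma
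\ref{LEM:op} for these vectors, and let $\eta=d/(4C_1)$. Suppose that $A$ is
positive semidefinite with norm at most $C_1$ and trace at most $n$. With
$\zeta$ an independent standard normal vector,
\[
Ee^{\eta\bz_j^\T A\bz_j}=Ee^{\sqrt{2\eta}\langle A^{1/2}\zeta,\bz_j\rangle}
\le\det\{I-A/(2C_1)\}^{-1/2}\le e^{n/(2C_1)} .
\]
Fix $s$, and let $A_j=\sum_{i\in s,\,i<j}\bz_i\bz_i^\T$ for $j\in s$. Then
$F_s=\sum_j\bz_j^\T A_j\bz_j$ and
$1_{\mathcal G}\le\prod_j1_{\{\|A_j\|\le C_1\}}$. Integrating out the $\bz_j$
in decreasing order gives $E(e^{\eta F_s}1_{\mathcal G})\le e^{n^2/(2C_1)}$.
By Jensen's inequality,
\[
E\max_sF_s\le\frac1\eta\log\Big\{1+\binom Nne^{n^2/(2C_1)}\Big\}+n^2e^{-d}
=O(1+n^2/d),
\]
which is $o(n)$. \hfill$\square$

\vspace{.3cm}\noindent\textbf{A.5. Proof of Theorem \ref{THM:fast}}
\vspace{.2cm}

\noindent\textbf{Proof of (i).} Put $\eta=(2\log M)^{1/2}$ and
$\ba_g=\bA_g/\{(n-\ell)dJ\}^{1/2}$. The choice of $D$ means that
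\begin{equation}
\ell\eta/\{(n-\ell)dJ\}^{1/2}\to1 . \label{EQ:cancel}
\end{equation}
Let $\mathcal G$ be the event that
\[
\max_{g,h}|\langle\ba_g,\ba_h\rangle-1_{\{g=h\}}|\le d^{-1/4},\qquad
\max_g\|\ba_g\|_\infty\le d^{-1/2}\log n .
\]
By (\ref{EQ:subg}), Bernstein's inequality and (A5), $\Pr(\mathcal G)\to1$.

To treat an arbitrary index $j=j_N>J$ at the same time, append the coordinates
$\phi_j(x_{i\alpha})$ to $\psi_i$, their sums to $\bA_g$, and zeros to
$\ba_g$. The assignment still minimizes $\sum_g\langle\ba_g,\psi_{\pi(g)}\rangle$.
Condition on the first stage. The second-stage batches are then independent
and identically distributed. Let $\bb_g$ be the conditional mean of the vector
$\psi_{\pi(g)}$ that group $g$ receives from one batch.

\textit{Step 1: the value of the assignment.} We show that, uniformly on
$\mathcal G$,
\begin{equation}
M^{-1}\sum_g\langle\ba_g,\bb_g\rangle\le-\{1-o(1)\}\eta . \label{EQ:assign}
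\end{equation}
Let $X_\pi=-\sum_g\langle\ba_g,\psi_{\pi(g)}\rangle$, and suppose first that
the $\psi_i$ in the batch are standard normal. Then
\[
E(X_\pi-X_{\pi'})^2\ge2(1-2d^{-1/4})\,|\{g:\pi(g)\ne\pi'(g)\}| .
\]
Let $\zeta_{gi}$ be independent $N(0,1)$. The Sudakov-Fernique inequality
gives $E\max_\pi X_\pi\ge\{1-o(1)\}E\max_\pi\sum_g\zeta_{g\pi(g)}$. Choosing
$\pi(1),\pi(2),\ldots$ greedily shows that the last expectation is at least
$\sum_{r=1}^ME\max_{i\le r}\zeta_{1i}=\{1-o(1)\}M\eta$.

To remove normality, approximate the maximum by
$(\log n)^{-1}\log\sum_\pi n^{X_\pi}$. The error is at most
$M\log M/\log n\le C_0M$. The third derivatives of this function in the block
belonging to one unit and one variable are $O(d^{-3/2}\log^5n)$. As in Lemma
\ref{LEM:lindeberg}, replacing the $Md$ blocks changes its expectation by
$O(Md^{-1/2}\log^5n)$. Both errors are $o(M\eta)$, which proves
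(\ref{EQ:assign}).

\textit{Step 2: the direction of the mean.} Let
$\Lambda(v)=\log Ee^{\langle v,\psi_i\rangle}$. Since $\psi_{\pi(g)}$ is one of
$M$ vectors, Jensen's inequality gives
\begin{equation}
\langle v,\bb_g\rangle\le\eta^2/2+\Lambda(v)\quad\text{for all }v.
\label{EQ:budget}
\end{equation}
The function $\Lambda$ is a sum over $\alpha$ of cumulant generating functions
of bounded vectors of fixed dimension, with mean zero and identity covariance.
Their second and third derivatives are uniformly bounded. In particular
$\Lambda(v)\le C|v|^2$, so (\ref{EQ:budget}) gives $|\bb_g|\le C\eta$. On
$\mathcal G$, all entries of $\eta\ba_g$ are uniformly $o(1)$, and hence
\[
\Lambda(-\eta\ba_g)=\eta^2/2+o(\eta^2),\qquad
|\nabla\Lambda(-\eta\ba_g)+\eta\ba_g|=o(\eta).
\]
Put $\br_g=\bb_g+\eta\ba_g$, and take $v=-\eta\ba_g+u\br_g$ in
(\ref{EQ:budget}) for a constant $u>0$. Expanding $\Lambda$ about
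$-\eta\ba_g$ gives
\[
(u-Cu^2)|\br_g|^2\le\eta^2+\eta\langle\ba_g,\bb_g\rangle+o(\eta^2).
\]
Choose $u=1/(2C)$ and average over $g$. By (\ref{EQ:assign}),
$M^{-1}\sum_g|\br_g|^2=o(\eta^2)$ on $\mathcal G$. Off $\mathcal G$, use
$|\br_g|\le\eta(C+|\ba_g|)$, $E|\ba_g|^4\le C$ and the Cauchy-Schwarz
inequality. Altogether,
\begin{equation}
M^{-1}\sum_gE|\ell\br_g|^2=o(\ell^2\eta^2)=o(nd). \label{EQ:drift}
\end{equation}

\textit{Step 3: the imbalance.} The final total of group $g$ has conditional
mean $(\bA_g-\ell\eta\ba_g)+\ell\br_g$. For a basis function $k\le J$, the $d$
corresponding coordinates of the first term have expected squared norm
$o(nd)$, by (\ref{EQ:cancel}). For the basis function $j$, they have expected
squared norm $(n-\ell)d$. Each unit of a batch is assigned exactly once. So
for any one basis function, the conditional variances of the final totals,
summed over $\alpha$ and averaged over $g$, are at most $\ell d$. With
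(\ref{EQ:drift}), this gives $\Delta_k\le\ell/n+o(1)$ for $k\le J$, and
$\Delta_j\le1+o(1)$. The sequence $j_N$ was arbitrary, so the last bound is
uniform. The final claim of (i) follows from (\ref{EQ:risk}),
(\ref{EQ:fourier}) and Lemma \ref{LEM:interaction}. \hfill$\square$

\vspace{.2cm}
\noindent\textbf{Proof of (ii).} Along subsequences on which $N/n$ is bounded,
the cube design in the proof of Theorem \ref{THM:threshold} runs in polynomial
time. Along subsequences on which $N/n\to\infty$, pad the register and use the
two-stage design, with $J$ even under (M2). By (i), the upper limit of its
maximum risk exceeds $\sigma^2$ by at most
\[
D\sum_k\lambda_k+\sum_{k>J}\lambda_k\ \ \text{under (M1)},\qquad
B^2\max(Da_1^{-2},a_{J+1}^{-2})\ \ \text{under (M2)},
\]
where $D\le\{J/(2R')\}^{1/2}$. Both are arbitrarily small when $J$ and then
$R'$ are large.

Now consider all designs of these two kinds that use at most $n$ cells and $n$
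basis functions per variable, and $R'\ge1$. Their running times are bounded by
one polynomial in $n$. Every subsequence has a further subsequence along which
the infimum of their excess maximum risks tends to zero. This infimum therefore
tends to zero along the whole sequence. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AN05} D. Achlioptas, A. Naor, The two possible values of the
chromatic number of a random graph, Ann. of Math. 162 (2005) 1335--1351.

\bibitem{ADHT26} Z. An, M. Dagdoug, D. Haziza, Y. Till\'e, Agnostic
model-assisted estimation with machine learning for survey data,
arXiv:2609.10904 (2026).

\bibitem{BGHY26} P. Baumann, O. Goldschmidt, D.S. Hochbaum, J. Yang, A fast
and effective method for Euclidean anticlustering: the
assignment-based-anticlustering algorithm, arXiv:2601.06351 (2026).

\bibitem{BO00} F.J. Breidt, J.D. Opsomer, Local polynomial regression
estimators in survey sampling, Ann. Statist. 28 (2000) 1026--1053.

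\bibitem{C05} S. Chatterjee, A simple invariance theorem,
arXiv:math/0508213 (2005).

\bibitem{C26} M. Cytrynbaum, The limits of experimental design: covariate
balance beyond low dimension, arXiv:2608.18057 (2026).

\bibitem{DGH20} M. Dagdoug, C. Goga, D. Haziza, Model-assisted estimation in
high-dimensional settings for survey data, arXiv:2012.07385 (2020).

\bibitem{DT04} J.-C. Deville, Y. Till\'e, Efficient balanced sampling: the
cube method, Biometrika 91 (2004) 893--912.

\bibitem{F90} A.M. Frieze, On the independence number of random graphs,
Discrete Math. 81 (1990) 171--175.

\bibitem{GJ65} V.P. Godambe, V.M. Joshi, Admissibility and Bayes estimation in
sampling finite populations I, Ann. Math. Statist. 36 (1965) 1707--1722.

\bibitem{HSSZ24} C. Harshaw, F. S\"avje, D.A. Spielman, P. Zhang, Balancing
covariates in randomized experiments with the Gram-Schmidt walk design,
J. Amer. Statist. Assoc. 119 (2024) 2934--2946.

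\bibitem{HET26} C. Hasler, E. Eustache, Y. Till\'e, In search of the most
balanced sampling design, arXiv:2607.26544 (2026).

\bibitem{K18} N. Kallus, Optimal a priori balance in the design of controlled
experiments, J. R. Stat. Soc. Ser. B 80 (2018) 85--112.

\bibitem{NT08} D. Nedyalkova, Y. Till\'e, Optimal sampling and estimation
strategies under the linear model, Biometrika 95 (2008) 521--537.

\bibitem{PK21} M. Papenberg, G.W. Klau, Using anticlustering to partition data
sets into equivalent parts, Psychol. Methods 26 (2021) 161--174.

\bibitem{P80} M.S. Pinsker, Optimal filtering of square-integrable signals in
Gaussian noise, Probl. Inf. Transm. 16 (1980) 120--133.

\bibitem{S01} A. Srinivasan, Distributions on level-sets with applications to
approximation algorithms, in: Proc. 42nd IEEE Symposium on Foundations of
Computer Science, 2001, pp. 588--597.

\bibitem{S87} M. Stein, Large sample properties of simulations using Latin
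hypercube sampling, Technometrics 29 (1987) 143--151.

\bibitem{TMR20} P. Turner, R. Meka, P. Rigollet, Balancing Gaussian vectors in
high dimension, in: Proc. 33rd Conference on Learning Theory, 2020;
arXiv:1910.13972.

\bibitem{V18} R. Vershynin, High-Dimensional Probability, Cambridge University
Press, 2018.

\bibitem{WW11} L. Wang, S. Wang, Nonparametric additive model-assisted
estimation for survey data, J. Multivariate Anal. 102 (2011) 1126--1140;
arXiv:1101.0831.

\bibitem{WL22} Y. Wang, X. Li, Rerandomization with diminishing covariate
imbalance and diverging number of covariates, Ann. Statist. 50 (2022)
3439--3465.

\end{thebibliography}

\end{document}
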